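# Steiner partition inequalities on series–parallel graphs: the exact integrality gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well partition inequalities approximate the dominant of the Steiner tree polytope on series–parallel graphs with arbitrary terminals. On this class, the worst-case integrality gap of the Steiner partition inequalities is exactly 12/11. When all the generalized Steiner partition inequalities of Didi Biha, Kerivin and Mahjoub are added, it is exactly 14/13. The lower bounds come from a composition of fractional points, and hold on outerplanar 2-trees. The matching upper bounds come from a construction of fractional packings of Steiner trees.

*Keywords:* Steiner tree; Polyhedron; Partition inequality; Integrality gap; Series–parallel graph

## 1. Introduction

Let $G=(V,E)$ be a connected graph with nonnegative edge weights, and let $S\subseteq V$ be a set of at least two *terminals*. The *Steiner tree problem* asks for a lightest tree containing $S$. The associated polyhedron $\mathrm{DSTP}(G,S)$ consists of the vectors that dominate a convex combination of incidence vectors of such trees.

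For a partition $\pi=(V_1,\dots,V_p)$ of $V$, let $\delta(\pi)$ be the set of edges between different classes. If every class contains a terminal, then $\pi$ is a *Steiner partition*. It yields the *Steiner partition inequality* of Chopra and Rao [4],

$$x(\delta(\pi))\ge p-1. \tag{1.1}$$

In [6] Didi Biha, Kerivin and Mahjoub allow arbitrary partitions. Let $G_\pi$ be obtained by shrinking each class to a node, which is a terminal if the class meets $S$. Let $t(\pi)$ be the least number of edges in a Steiner tree of $G_\pi$. Their *generalized Steiner partition inequality* is

$$x(\delta(\pi))\ge t(\pi). \tag{1.2}$$

This class includes the odd hole, wheel, bipartite and anti-hole inequalities of [4,5]. Denote by $P(G,S)$ and $Q(G,S)$ the sets of nonnegative vectors satisfying all inequalities (1.1) and (1.2), respectively. Then $\mathrm{DSTP}(G,S)\subseteq Q(G,S)\subseteq P(G,S)$.

It is shown in [6] that the three polyhedra coincide on 2-edge connected series–parallel graphs under a restriction on the position of the terminals. It is also shown there that, without the restriction, inequalities (1.2) give new facets on 2-trees. This raises two questions: how much is lost when the restriction is dropped, and how much of the loss do inequalities (1.2) recover? In this paper we answer both in the worst case.

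**Theorem 1.1.** *Let $G$ be a series–parallel graph and $S$ any set of terminals.*

(a) *If $x\in P(G,S)$, then $\frac{12}{11}x\in\mathrm{DSTP}(G,S)$.*

(b) *If $x\in Q(G,S)$, then $\frac{14}{13}x\in\mathrm{DSTP}(G,S)$.*

*Neither constant can be decreased, even for outerplanar 2-trees. The constant in* (a) *cannot be decreased even if $\mathrm{DSTP}(G,S)$ is replaced by $Q(G,S)$.*

Thus the *integrality gap* on series–parallel graphs, that is, the supremum of the ratio of the integer optimum to the linear one, is $12/11$ for $P$ and $14/13$ for $Q$. Inequalities (1.2) imply every valid inequality with 0–1 coefficients (Lemma 2.1). Hence no family of such inequalities can improve on $14/13$.

The comparison of classes of inequalities by worst-case ratios follows Goemans [10]. To our knowledge, the bounds previously available for $P$ on series–parallel graphs were $16/15$ and $2$. The upper bound already holds for the cut relaxation [11]. The lower bound is given by the smallest odd hole of [4], which is also a gap example for multiway cut [2]. We know of no earlier study of the gap of $Q$.

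Related work concerns formulations with additional variables. The bidirected cut relaxation is exact on series–parallel graphs [14,8,9], and Goemans [9] obtains large classes of facets by projection. So Theorem 1.1 also gives the exact worst-case ratio between that relaxation and each of $P$ and $Q$ on these graphs. On general graphs the bidirected relaxation has gap at least $6/5$ [15] and less than $2$ [1,13]. The number $12/11$ is also the gap of the simplex relaxation of multiway cut with three terminals [3,12]. That result concerns arbitrary graphs and is not used here. Our examples have an unbounded number of terminals.

In the next section we prove the lower bounds. In Section 3 we follow the partition inequalities through a series–parallel decomposition, and in Section 4 we do the same for packings. In Section 5 we compare the two and obtain the upper bounds. Section 6 contains concluding remarks. We end this section with some definitions.

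Graphs are finite and undirected, and may have parallel edges. We call a graph *series–parallel* if it is connected and has no $K_4$ minor. This includes the graphs so called in [6]. A *2-tree* is built from a triangle by repeatedly adding a node adjacent to both ends of an edge. The outerplanar 2-trees are the triangulated polygons. Nodes outside $S$ are *Steiner nodes*. For $Z\subseteq E$ we write $x(Z)=\sum_{e\in Z}x(e)$. The letter $R$ stands for either $P$ or $Q$.

## 2. Construction of fractional points

We start with two elementary lemmas. For $Z\subseteq E$, let $\mu(Z)$ be the minimum of $|Z\cap T|$ over all Steiner trees $T$.

**Lemma 2.1.** *A vector $x\ge0$ belongs to $Q(G,S)$ if and only if $x(Z)\ge\mu(Z)$ for all $Z\subseteq E$.*

**Proof.** Sufficiency follows from $\mu(\delta(\pi))\ge t(\pi)$. For necessity, let $\pi$ consist of the components of $(V,E\setminus Z)$. A Steiner tree of $G_\pi$ extends to one of $G$ using edges outside $Z$. Hence $x(Z)\ge x(\delta(\pi))\ge t(\pi)\ge\mu(Z)$. □

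When an edge is contracted, the new node is a terminal if and only if one of the ends was.

**Lemma 2.2.** *Let $x\in R(G,S)$.*

(a) *If $G'=G+f$ and $x(f)=0$, then $x\in R(G',S)$.*

(b) *If $(G,S)$ arises from $(G',S')$ by contracting $f$, and $x(f)=1$, then $x\in R(G',S')$.*

**Proof.** Adding an edge increases no right-hand side, which gives (a).

For (b) with $R=P$, a Steiner partition that does not separate the ends of $f$ gives one of $G$. If it separates them, merging their classes lowers the left-hand side of (1.1) by at least 1 and the right-hand side by 1. For $R=Q$, use Lemma 2.1 and $\mu_{G'}(Z)\le\mu_G(Z\setminus\{f\})+|Z\cap\{f\}|$. □

We now describe the composition. For $i=1,2$, let $x_i\in R(G^i,S^i)$. Let $u_i$ be a terminal of $G^i$ of degree two, whose edges have value $1/2$ and whose neighbours $a_i,b_i$ are adjacent. Put $K_i=G^i-u_i$.

Form $G$ from the disjoint union of $K_1$ and $K_2$ by adding $f=(a_1,a_2)$ and $f'=(b_1,b_2)$ with value $1/2$, and $(a_1,b_2)$ with value 0. Let $x$ be the resulting vector, and let $S=(S^1\cup S^2)\setminus\{u_1,u_2\}$.

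**Theorem 2.3.** *The vector $x$ belongs to $R(G,S)$.*

**Proof.** By Lemma 2.2(a) we may omit the edge $(a_1,b_2)$.

*Case 1. $R=P$.* Let $\pi$ be a Steiner partition with $p$ classes. We may assume that the classes are connected. Indeed, we can split them into components and merge terminal-free parts into adjacent ones, without enlarging $\delta(\pi)$ or decreasing $p$.

Let $\ell\le2$ be the number of classes meeting both $K_1$ and $K_2$. Let $\pi_i$ be the partition induced on $K_i$. Suppose it has $p_i$ classes, of which $j_i$ contain no terminal. Then $p_1+p_2=p+\ell$ and $j_1+j_2\le\ell$.

Suppose first that $f$ and $f'$ lie inside the same class, so that $\ell=1$. Adding $u_i$ to the class of $a_i$ and $b_i$ gives $x(\delta(\pi_i))\ge p_i-1$. Summing gives (1.1).

Otherwise exactly $2-\ell$ of the edges $f,f'$ belong to $\delta(\pi)$. Each terminal-free class of $\pi_i$ contains $a_i$ or $b_i$. Form a single class from $u_i$ and these $j_i$ classes. This gives a Steiner partition of $G^i$ with $p_i-j_i+1$ classes, to which the edges at $u_i$ contribute at most $1-j_i/2$. Hence $x(\delta(\pi_i))\ge p_i-1-j_i/2$, and

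$$x(\delta(\pi))\ge (p+\ell)-2-\frac{\ell}{2}+\frac{2-\ell}{2}=p-1.$$

*Case 2. $R=Q$.* Let $Z\subseteq E(G)$ and $Z_i=Z\cap E(K_i)$. Let $A_i$ be the minimum of $|Z\cap T|$ over the trees $T$ of $K_i$ that contain $a_i$ and all terminals of $K_i$. Define $B_i$ in the same way with $b_i$. As $a_i$ and $b_i$ are adjacent, $|A_i-B_i|\le1$. We claim that

$$x(Z_i)\ge (A_i+B_i)/2. \tag{2.1}$$

Assume by symmetry that $A_i\ge B_i$. A Steiner tree of $G^i$ becomes a tree of $K_i$ if we delete $u_i$ when it is a leaf, and replace its two edges by $(a_i,b_i)$ otherwise. This gives the following bounds in $G^i$:

$$\begin{aligned}\mu(Z_i\cup\{(u_i,a_i),(u_i,b_i)\})&\ge A_i+1 &&\text{if } A_i=B_i,\\ \mu(Z_i\cup\{(u_i,b_i)\})&\ge A_i &&\text{if } A_i=B_i+1.\end{aligned}$$

In both cases Lemma 2.1 yields (2.1).

In $G$ we have $\mu(Z)\le A_1+A_2+|Z\cap\{f\}|$ and $\mu(Z)\le B_1+B_2+|Z\cap\{f'\}|$. Averaging and using (2.1), we obtain $\mu(Z)\le x(Z)$. □

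The *odd hole* $G_m$ of [4] consists of a cycle $v_1,\dots,v_m$ of Steiner nodes and terminals $u_1,\dots,u_m$, where $u_i$ is adjacent to $v_{i-1}$ and $v_i$ (indices modulo $m$). We use two instances.

- $\Gamma_3$ is $G_3$, with value $1/2$ on the edges at the terminals and $1/4$ on the cycle.
- $\Gamma_5$ is $G_5$ with value $1/2$ on all its edges, together with the *chords* $(v_1,v_3)$ and $(v_1,v_4)$ of value 0.

Both graphs are triangulated polygons.

**Lemma 2.4.** *The point of $\Gamma_3$ belongs to $P$, and the point of $\Gamma_5$ belongs to $Q$.*

**Proof.** In $\Gamma_3$ the edges of value $1/2$ form a cycle through all terminals. This gives (1.1) for $p=2$. Let $p=3$. If $v_1,v_2,v_3$ lie in one class, two terminals are singletons and $x(\delta(\pi))=2$. Otherwise $\delta(\pi)$ contains two edges of value $1/4$, and an edge of value $1/2$ at each $v_i$. Again $x(\delta(\pi))\ge2$.

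Now let $\pi$ be any partition of $\Gamma_5$. Let $n_j$ be the number of triangles $\Delta_i=\{v_{i-1},u_i,v_i\}$ that meet exactly $j$ classes. Then $x(\delta(\pi))=n_2+\frac32n_3$. Connecting the image of every triangle in $G_\pi$ takes at most $n_2+2n_3$ edges. This proves (1.2) if $n_3=0$.

If $n_3\in\{1,2\}$, choose a triangle meeting three classes, and use in it only one edge, incident to its terminal. This gives $t(\pi)\le n_2+2n_3-1$.

If $n_3\in\{3,4\}$, two consecutive triangles $\Delta_i,\Delta_{i+1}$ each meet three classes. Use in them only $(u_i,v_{i-1})$ and $(u_{i+1},v_{i+1})$. This gives $t(\pi)\le n_2+2n_3-2$.

If $n_3=5$, a tree on the terminals and $v_1,v_3,v_4$ gives $t(\pi)\le7$. In every case $t(\pi)\le n_2+\frac32n_3$. □

**Theorem 2.5.** *For every $n\ge1$ there are outerplanar 2-trees $G,G'$ with terminal sets $S,S'$, and points $x\in P(G,S)$ and $x'\in Q(G',S')$, such that*

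$$\rho x\in Q(G,S)\ \Rightarrow\ \rho\ge\frac{12n+4}{11n+4},\qquad \rho x'\in \mathrm{DSTP}(G',S')\ \Rightarrow\ \rho\ge\frac{14n+2}{13n+2}.$$

**Proof.** For $m\in\{3,5\}$, compose $n$ copies of $\Gamma_m$ in a chain. The result is a triangulated polygon with $(m-2)n+2$ terminals. By Theorem 2.3 and Lemma 2.4, its point lies in $P$ for $m=3$ and in $Q$ for $m=5$. Each composition lowers the total value by 1. So the total value is

$$\tfrac{15}{4}n-(n-1)=\tfrac{11}{4}n+1\quad(m=3),\qquad \tfrac{15}{2}n-(n-1)=\tfrac{13}{2}n+1\quad(m=5).$$

Let $C$ be the set of chords of all the copies, with $C=\emptyset$ if $m=3$. We claim that

$$x(E\setminus C)+2x(C)\ge(2m-3)n+1 \tag{2.2}$$

is valid. A chord can be replaced by two edges of its cycle, so it suffices to consider Steiner trees of the graph without chords.

Consider one of the $n$ cycles $v_1,\dots,v_m$. Beyond each of its edges lies a part of the graph that contains a terminal and is attached only to the ends of that edge. Deleting any two nodes of the cycle therefore separates two terminals. Hence a Steiner tree contains at least $m-1$ nodes of each cycle. Together with the terminals, it has at least $(2m-3)n+2$ nodes, which proves (2.2).

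For $m=3$, inequality (2.2) holds on $Q$ by Lemma 2.1. Our points vanish on $C$, and the theorem follows. □

Letting $n\to\infty$ gives all the lower bounds of Theorem 1.1.

## 3. Partition inequalities and series–parallel compositions

In Sections 3–5, $G$ is series–parallel and $x\in R(G,S)$ is fixed. We first put the instance in a convenient form.

Consider graphs with an ordered pair of *poles*. The *series composition* of graphs with poles $(a,c)$ and $(c,b)$ identifies the two copies of $c$, and has poles $(a,b)$. The *parallel composition* of two graphs with poles $(a,b)$ identifies corresponding poles. We use two classical facts.

- Edges can be added to a series–parallel graph on at least three nodes to make it a 2-tree, apart from parallel edges [16].
- If $G$ is 2-connected and series–parallel and $f$ is an edge, then $G-f$, with the ends of $f$ as poles, can be built from single edges by series and parallel compositions [7].

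Add edges of value 0 so that the second fact applies. (If $|V|=2$, add one parallel edge.) Choose an edge $f$ at a terminal $s$, and detach $f$ from $s$ onto a new node $s'$. The result is a series composition of $G-f$ and $f$, with poles $s,s'$. Make $s$ and $s'$ Steiner nodes, and join both to a new terminal $s_0$ by edges of value 1.

A *link* is a path of two edges of value 1, whose middle node is a terminal and whose ends, its poles, are Steiner nodes. Every terminal other than $s_0$ is the middle node of exactly one series composition. Replace it by a link inserted between the two parts of that composition.

Call the resulting graph $G^*$, and put $H^*=G^*-s_0$. Contracting the new edges of value 1 gives back $G$. By Lemma 2.2, $x$ belongs to the polyhedron $R$ of $G^*$.

The graphs occurring in the decomposition of $H^*$ into links and single edges are called *pieces*. All their poles are Steiner nodes. Up to exchanging poles, a piece $H$ containing a terminal is a link or is one of the following:

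- (O1) the series composition of $H_1$ and $N$;
- (O2) the parallel composition of $H_1$ and $N$;
- (O3) the series composition of $H_1$ and $H_2$;
- (O4) the parallel composition of $H_1$ and $H_2$.

Here $H_1$ and $H_2$ contain terminals and $N$ contains none. We write $\omega$ for the minimum $x$-value of a cut of $N$ separating its poles.

A set $F\subseteq E(H)$ is *rooted* if it joins each terminal of $H$ to a pole. The restriction of a rooted set to a smaller piece is rooted.

A *table* is a vector $d=(d_{00},d_{01},d_{10},d_{11})$. Its indices $u=\alpha\beta$ are viewed as vectors in $\{0,1\}^2$, with one digit for each pole. We write $\bar\alpha=1-\alpha$. A table is *monotone* if $d_u\le d_v$ whenever $u\le v$. For a parameter $\lambda$, we associate the following formulas with (O1)–(O4), respectively:

$$d_{\alpha0}=\min\{d^1_{\alpha0},\ d^1_{\alpha1}+\omega-\lambda\},\qquad d_{\alpha1}=d^1_{\alpha1}, \tag{3.1}$$

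$$d_u=\min\{\lambda,\ d^1_u+\omega\}, \tag{3.2}$$

$$d_{\alpha\beta}=\min\{d^1_{\alpha0}+d^2_{1\beta},\ d^1_{\alpha1}+d^2_{0\beta}\}-\lambda, \tag{3.3}$$

$$d_u=\min\Big\{\lambda,\ \min_{v+v'=u}(d^1_v+d^2_{v'})\Big\}. \tag{3.4}$$

If the inputs are monotone with entries at most $\lambda$, so is the output.

The *partition rules* are these formulas with $\lambda=1$, with one addition. If $R=Q$, then after (3.3) we replace $d_{11}$ by

$$\min\{d_{11},\ d^1_{00}+d^2_{00}\}. \tag{3.5}$$

A table is *admissible* if it is monotone, has entries in $[0,1]$, and satisfies

$$d_{01}+d_{10}\le1+2d_{00}. \tag{3.6}$$

**Lemma 3.1.** *Let $d$ be obtained from admissible tables by a partition rule, and suppose $d_{00}\ge0$. Then $d$ is admissible. For* (O3) *we also have*

$$d_{\alpha\beta}\le\min\{d^1_{\alpha0},d^2_{0\beta}\},\qquad d_{11}\le\tfrac32(d^1_{00}+d^2_{00}). \tag{3.7}$$

**Proof.** For (O1), inequality (3.6) is inherited if $d_{00}=d^1_{00}$. Otherwise $d_{01}+d_{10}\le d^1_{01}+\omega=1+d_{00}$.

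For (O2) and (O4), it is trivial if $d_{00}=1$. Otherwise $d_{00}=d^1_{00}+y$, where $y=\omega$ or $y=d^2_{00}$, and it follows from $d_u\le d^1_u+y$.

For (O3), the first part of (3.7) holds because all entries are at most 1. It shows that (3.5) preserves monotonicity. It also gives $d_{01}+d_{10}\le d^1_{00}+d^2_{00}\le1+d_{00}$. Finally, $d_{00}\ge0$ implies $d^1_{01}\ge1-d^2_{00}$, so

$$d_{11}\le d^1_{10}\le1+2d^1_{00}-d^1_{01}\le2d^1_{00}+d^2_{00}.$$

Symmetrically, $d_{11}\le d^1_{00}+2d^2_{00}$. Averaging completes the proof. □

For each piece $H$ containing a terminal, define $D(H)$ recursively by the partition rules, starting with $(1,1,1,1)$ for links.

**Lemma 3.2.** *Every table $D(H)$ is admissible.*

**Proof.** By Lemma 3.1, it suffices to show that $D_{00}(H)\ge0$.

Given a piece $H$ with poles $(a,b)$ and an index $u=\alpha\beta$, mark all terminals of $H$. Also mark $a$ if $\alpha=0$, and $b$ if $\beta=0$. For $F\subseteq E(H)$, let $\kappa_u(F)$ be the number of components of $(V(H),F)$ that contain a mark.

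Call a number $y$ *certified* for $(H,u)$ if $y=x(Z)+2-\nu$ for some $Z\subseteq E(H)$ and some integer $\nu$ such that

$$|Z\cap F|+\kappa_u(F)\ge\nu. \tag{3.8}$$

Here (3.8) is required for all $F\subseteq E(H)$ if $R=P$, and for all rooted $F$ if $R=Q$.

We show that every entry of $D(H)$ is certified. Taking $Z=\emptyset$ and $\nu=1$ certifies 1 whenever there is a mark. Taking a minimum cut and $\nu=2$ certifies $\omega$ for $(N,00)$.

Suppose we identify two nodes while erasing a mark carried by one of them. Then the number of marked components drops by at most one. Consequently, if $F_1,F_2$ are the restrictions of $F$ to the two parts of a composition, we have

$$\begin{aligned}\kappa_{\alpha\beta}(F)&\ge\kappa_{\alpha\gamma}(F_1)+\kappa_{\bar\gamma\beta}(F_2)-1&&\text{(series)},\\ \kappa_{v+v'}(F)&\ge\kappa_v(F_1)+\kappa_{v'}(F_2)-2&&\text{(parallel)}.\end{aligned}$$

Let $y_1,y_2$ be certified for the indices on the right. The union of their sets $Z$ then certifies $y_1+y_2-1$ in the series case and $y_1+y_2$ in the parallel case. This accounts for every term in (3.1)–(3.4).

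For (3.5) we need

$$\kappa_{11}(F)\ge\kappa_{00}(F_1)+\kappa_{00}(F_2)-2$$

for rooted $F$. Both counts on the right are at most 2. If both equal 2, the terminals of $H_1$ and those of $H_2$ lie in different components, and $\kappa_{11}(F)=2$. Otherwise the right-hand side is at most 1. So this term is certified too.

Now let $(Z,\nu)$ certify $D_{00}(H)$. We must show that $x(Z)\ge\nu-2$.

If $R=P$, apply (3.8) to $F=E(H)\setminus Z$. At least $\nu-2$ components contain a terminal and no pole. Take these as classes, and let the rest of $G^*$, which contains $s_0$, be one more class. We obtain a Steiner partition $\pi$ with $\delta(\pi)\subseteq Z$, and (1.1) gives the claim.

If $R=Q$, every Steiner tree of $G^*$ restricts to a rooted set of $H$, for which $\kappa_{00}\le2$. Hence $\mu(Z)\ge\nu-2$, and Lemma 2.1 applies. □

We shall use a second table to represent the part of the graph outside a piece. Two admissible tables $d$ and $r$ are *compatible* if

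$$d_{\alpha\beta}+r_{\bar\alpha\bar\beta}\ge1\quad\text{for all }\alpha,\beta. \tag{3.9}$$

**Lemma 3.3.** *Suppose a partition rule has admissible inputs and an output compatible with $r$. Let $d^i$ be one of the inputs. There is a table $r'$ compatible with $d^i$ such that, if $d^i$ is replaced by any table compatible with $r'$, the output remains admissible and compatible with $r$.*

**Proof.** By symmetry let $i=1$. Obtain $r'$ by applying the same rule with $r$ in place of $d^1$. For (O3), first exchange the two poles of $d^2$.

Inequalities (3.9) for the output and $r$ are the same as those for $d^1$ and $r'$. Indeed, apart from trivial inequalities, both systems read as follows.

- For (O1): $d^1_{\alpha\beta}+r_{\bar\alpha\bar\beta}\ge1$ and $d^1_{\alpha1}+\omega+r_{\bar\alpha1}\ge2$.
- For (O2): $d^1_{\alpha\beta}+\omega+r_{\bar\alpha\bar\beta}\ge1$.
- For (O3): $d^1_{\alpha\gamma}+d^2_{\bar\gamma\beta}+r_{\bar\alpha\bar\beta}\ge2$, and also $d^1_{00}+d^2_{00}+r_{00}\ge1$ if $R=Q$.
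- For (O4): $d^1_u+d^2_v+r_{v'}\ge1$ whenever $u+v+v'=(1,1)$.

In particular $r'_{00}\ge1-d^1_{11}\ge0$, so $r'$ is admissible by Lemma 3.1. After a replacement, the new output satisfies (3.9) with $r$, and is admissible for the same reason. □

**Lemma 3.4.** *If $d$ is compatible with $r$, it remains admissible and compatible with $r$ when $d_{11}$ is replaced by*

$$\min\{d_{11},\ (1+d_{01}+d_{10})/2\}. \tag{3.10}$$

**Proof.** The new entry is at least $d_{01}$ and $d_{10}$, so the table is admissible. By (3.6) and (3.9),

$$2r_{00}\ge r_{01}+r_{10}-1\ge1-d_{01}-d_{10}.$$

Hence $(1+d_{01}+d_{10})/2+r_{00}\ge1$. □

## 4. Construction of packings

Put $\varepsilon=1/12$ if $R=P$ and $\varepsilon=1/14$ if $R=Q$, and let $\tau=1-\varepsilon$.

A *packing* in a piece $H$ is a finite family of rooted sets with nonnegative weights of total $\tau$, such that the sets containing any edge $e$ have total weight at most $x(e)$. Members may be split into copies. Thus packings in two pieces can be paired off in any way that respects weights.

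Let $(a,b)$ be the poles of $H$. A rooted set has *type $a$* if it joins all terminals of $H$ to $a$, and *type $b$* if it joins them all to $b$. It has *type $ab$* if it joins $a$ to $b$, in which case it also has the other two types. These are the usual states of dynamic programming for the problem (see [16]).

A triple $(k,p,q)\ge0$ is *attainable* if some packing has three disjoint subfamilies of weights $k,p,q$ and of types $ab,b,a$, respectively. A table $g$ is *feasible* for $H$ if it is monotone, has entries in $[0,\tau]$, satisfies

$$g_{11}\le g_{01}+g_{10}, \tag{4.1}$$

and every triple $(k,p,q)\ge0$ with

$$k+\alpha p+\beta q\le g_{\alpha\beta}\quad\text{for all }\alpha,\beta \tag{4.2}$$

is attainable. For instance, $(\tau,\tau,\tau,\tau)$ is feasible for a link.

The *packing rules* are formulas (3.1)–(3.4) with $\lambda=\tau$, with two additions. After (3.3) we replace $g_{11}$ by $\min\{g_{11},g_{01}+g_{10}\}$. After (3.4) we replace it by $\min\{g_{11},h_{12},h_{21}\}$, where

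$$h_{ij}=\tfrac12\,(g^i_{00}+g^i_{11}+g^j_{01}+g^j_{10}).$$

**Lemma 4.1.** *Let $g$ be obtained by the packing rule for $H$ from feasible tables $g^i$ for the pieces $H_i$. If $g_{00}\ge0$, then $g$ is feasible for $H$.*

**Proof.** Let $(k,p,q)\ge0$ satisfy (4.2). In a series composition, $c$ denotes the middle node.

*Case 1. Operation* (O1). If $g_{10}=g^1_{10}$, then (4.1) is inherited. Otherwise $g_{01}+g_{10}=g^1_{01}+g^1_{11}+\omega-\tau\ge g_{11}+g_{00}$.

Let $t=\max\{q,\tau-\omega\}$. Then $(k,p,t)$ satisfies (4.2) for $g^1$. Take a packing in $H_1$ attaining it. The members outside the third subfamily have total weight $\tau-t\le\omega$. By the max-flow min-cut theorem, we can extend all of them by paths from $c$ to $b$ in $N$, within the capacities $x$. This attains $(k,p,t)$ in $H$, and hence $(k,p,q)$.

*Case 2. Operation* (O3). Monotonicity and (4.1) are clear. Put

$$A_\gamma=\min_\alpha(g^1_{\alpha\gamma}-\alpha p),\qquad B_\gamma=\min_\beta(g^2_{\gamma\beta}-\beta q),\qquad t=\min\{A_1-A_0,\ B_1-B_0\}\ge0.$$

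By (4.2),

$$A_0+B_0+t=\min\{A_1+B_0,\ A_0+B_1\}\ge\tau+k. \tag{4.3}$$

As $B_1\le\tau-q$ and $A_1\le\tau-p$, we get $A_0\ge k+q$ and $B_0\ge k+p$. The triples $(A_0,p,t)$ and $(B_0,t,q)$ satisfy (4.2) for $g^1$ and $g^2$, so they are attainable in $H_1$ and $H_2$.

By (4.3) we can write $\tau-k-p-q=\varphi_1+\varphi_2+\varphi_3$ with

$$0\le\varphi_1\le A_0-k-q,\qquad0\le\varphi_2\le B_0-k-p,\qquad0\le\varphi_3\le t.$$

Pair off the two packings as follows, and take unions.

| Weight | $k$ | $p$ | $q$ | $\varphi_1$ | $\varphi_2$ | $\varphi_3$ |
|---|---|---|---|---|---|---|
| Type in $H_1$ | $ac$ | $c$ | $ac$ | $ac$ | rooted | $a$ |
| Type in $H_2$ | $cb$ | $cb$ | $c$ | rooted | $cb$ | $b$ |
| Type in $H$ | $ab$ | $b$ | $a$ | rooted | rooted | rooted |

This attains $(k,p,q)$.

*Case 3. Operation* (O4). Throughout, $\{i,j\}=\{1,2\}$. The number $h_{ij}$ is the average of $g^i_{00}+g^j_{01}$ and $g^i_{11}+g^j_{10}$, both of which are at least $g_{01}$. Likewise $h_{ij}\ge g_{10}$. So $g$ is monotone.

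Inequality (4.1) is trivial if $g_{01}$ or $g_{10}$ equals $\tau$. Otherwise, for a suitable $i$, the sum $g_{01}+g_{10}$ is at least $g^i_{01}+g^j_{10}$ or at least $g^i_{01}+g^i_{10}+g^j_{00}\ge g^i_{11}+g^j_{00}$. Both bounds are at least $g_{11}$.

Let $L=k+p+q$. We look for $k_1,k_2\ge0$, $y\in[0,p]$ and $z\in[0,q]$ that satisfy the eight constraints

$$(i,\alpha\beta):\qquad k_i+\alpha y+\beta z\le g^i_{\alpha\beta},$$

and for which $\Psi=k_1+k_2+y+z\ge L$. By (4.2), each of the following situations implies $\Psi\ge L$.

- (A) The constraints $(i,11),(j,00)$ are tight, or $(i,10),(j,01)$ are tight. Then $\Psi\ge g_{11}$.
- (B) We have $y=p$ with $(i,01),(j,00)$ tight, or $z=q$ with $(i,10),(j,00)$ tight. Then $\Psi\ge g_{01}+p$ or $\Psi\ge g_{10}+q$.
- (C) We have $y=p$ and $z=q$, with $(1,00),(2,00)$ tight. Then $\Psi\ge g_{00}+p+q$.
- (D) The constraints $(i,00),(i,11),(j,01),(j,10)$ are tight. Then $\Psi=h_{ij}\ge g_{11}$.

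Start with $k_1=g^1_{00}$, $k_2=g^2_{00}$ and $y=z=0$. Increase $y$ as far as possible, and then $z$. Unless one of (A)–(C) holds, the constraints $(j,10)$ and $(j,01)$ are now tight for the same $j$.

In that event, increase $y$ and $z$ and decrease $k_j$, all at the same rate. The constraints $(i,00)$, $(j,01)$ and $(j,10)$ stay tight. As long as $(j,11)$ holds, we have $k_j\ge g^j_{01}+g^j_{10}-g^j_{11}\ge0$. So the process stops only when $y=p$, or $z=q$, or one of $(j,11),(i,10),(i,01),(i,11)$ is tight. Then (A), (B) or (D) holds.

Now decrease $k_1,k_2$ until $\Psi=L$, and note that $L\le\tau$. Take packings attaining $(k_1,y,z)$ and $(k_2,y,z)$. Pair the two subfamilies of weight $y$ with each other, and likewise those of weight $z$. Pair the remaining members so that the subfamilies of weights $k_1$ and $k_2$ do not overlap. This attains $(k+(p-y)+(q-z),\,y,\,z)$. Since sets of type $ab$ also have types $a$ and $b$, it attains $(k,p,q)$.

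*Case 4. Operation* (O2). By the max-flow min-cut theorem, $g^2=(\min\{\omega,\tau\},\tau,\tau,\tau)$ is feasible for $N$. With this table, (3.4) coincides with (3.2). Moreover $h_{12}\ge\tau$, and (4.1) gives $h_{21}\ge(\tau+g^1_{11}+g^2_{00})/2$. So neither number lowers $g_{11}$. The argument of Case 3, which did not use the presence of terminals, now applies. □

## 5. $P(G,S)$ and $Q(G,S)$ on series–parallel graphs

We now compare the two sets of rules. The packing rules gain $\varepsilon$ at series compositions, because $\tau<1$. They lose when the entry $g_{11}$ is lowered. The following definition records enough of the gains to pay for the losses.

For a table $g$, put $\sigma(g)=g_{00}+g_{11}-g_{01}-g_{10}$. If $\sigma(g)\ne0$, the *light diagonal* of $g$ is whichever of $\{00,11\}$ and $\{01,10\}$ has the smaller sum of entries. The *surplus* of $g$ over a table $d$ is the sum of $g_u-d_u$ on that diagonal.

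A feasible table $g$ *covers* an admissible table $d$ if the following conditions hold.

- (C1) $g_u\ge\min\{\tau,d_u\}$ for $u\ne11$, and $g_{11}\ge d_{11}-\varepsilon$.
- (C2) If $g_{00}<\min\{g_{01},g_{10}\}$, then $g_{00}\ge d_{00}+\varepsilon$.
- (C3) If $\sigma(g)>0$, the surplus is at least $2\varepsilon$.
- (C4) If $\sigma(g)<0$ and $g_{11}<\tau$, the surplus is at least $4\varepsilon$.

We shall often use two consequences. First, (C1) gives

$$g_u\ge d_u-\varepsilon\ \text{ for all }u,\qquad g_u\ge d_u\ \text{ if }u\ne11\text{ and }g_u<\tau. \tag{5.1}$$

Second, by monotonicity, $\sigma(g)<0$ implies the hypothesis of (C2). Therefore

$$\sigma(g)<0\ \Longrightarrow\ g_{00}\ge d_{00}+\varepsilon\ \text{ and the surplus is nonnegative}. \tag{5.2}$$

**Lemma 5.1.** *Let $H$ arise by one of* (O1)–(O4). *For each $H_i$, let $g^i$ be a feasible table covering an admissible table $d^i$. Let $g$ be the output of the packing rule. Let $d$ be the output of the partition rule, followed by* (3.10) *in the case of* (O3). *If $d$ is admissible, then $g$ is feasible for $H$ and covers $d$.*

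**Proof.** We verify (C1)–(C4). Feasibility follows from Lemma 4.1 as soon as (C1) is known for $u=00$.

*Case 1. Operation* (O1). By (5.1), $g^1_{\alpha1}+\omega-\tau\ge d^1_{\alpha1}+\omega-1$. Together with (C1) for $g^1$, this gives (C1).

Assume the hypothesis of (C2). If $g_{00}=g^1_{00}$, then $g^1$ satisfies it too, and (C2) is inherited. Otherwise

$$g^1_{01}+\omega-\tau=g_{00}<g_{10}\le g^1_{11}+\omega-\tau.$$

Thus $g^1_{01}<\tau$, and $g_{00}\ge d^1_{01}+\omega-\tau\ge d_{00}+\varepsilon$.

Put $\xi_\alpha=g^1_{\alpha1}-g^1_{\alpha0}$. Then

$$\sigma(g^1)=\xi_1-\xi_0,\qquad\sigma(g)=\max\{\xi_1,\tau-\omega\}-\max\{\xi_0,\tau-\omega\}.$$

If $\sigma(g)>0$, it follows that $\sigma(g^1)>0$ and $g_{10}=g^1_{10}$. If $\sigma(g)<0$, it follows that $\sigma(g^1)<0$ and $g_{00}=g^1_{00}$. In either case $g$ and $g^1$ have the same light diagonal and agree on it. Since $d\le d^1$, conditions (C3) and (C4) are inherited.

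*Case 2. Operation* (O3). Let $g'$ be the table given by (3.3), before its entry $11$ is lowered. We first show that

$$g'_u\ge\min\{\tau,d_u\}\quad\text{for all }u. \tag{5.3}$$

By symmetry, it suffices to consider the term $g^1_{\alpha0}+g^2_{1\beta}-\tau$. If $g^1_{\alpha0}<\tau$, then by (5.1) it is at least $d^1_{\alpha0}+d^2_{1\beta}-1\ge d_{\alpha\beta}$. Otherwise it equals $g^2_{1\beta}\ge g^2_{0\beta}\ge\min\{\tau,d^2_{0\beta}\}$, and (3.7) applies.

For (C2), suppose by symmetry that $g_{00}=g^1_{00}+g^2_{10}-\tau$. The inequalities $g_{00}<g_{10}$ and $g_{00}<g_{01}$ imply $g^1_{00}<g^1_{10}\le\tau$ and $g^2_{10}<g^2_{11}\le\tau$. By (5.1), $g_{00}\ge d^1_{00}+d^2_{10}-\tau\ge d_{00}+\varepsilon$.

Next suppose $\sigma(g')\ne0$. Write the entries on its light diagonal as

$$g'_{\alpha\beta}=g^1_{\alpha\gamma}+g^2_{\bar\gamma\beta}-\tau,\qquad g'_{\bar\alpha\bar\beta}=g^1_{\bar\alpha\eta}+g^2_{\bar\eta\bar\beta}-\tau. \tag{5.4}$$

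Exchanging $\alpha$ and $\bar\alpha$ on the right gives upper bounds for the entries on the other diagonal. Hence

$$g^1_{\alpha\gamma}+g^1_{\bar\alpha\eta}<g^1_{\bar\alpha\gamma}+g^1_{\alpha\eta}.$$

This forces $\eta=\bar\gamma$, and shows that $\{\alpha\gamma,\bar\alpha\bar\gamma\}$ is the light diagonal of $g^1$. Similarly, $\{\bar\gamma\beta,\gamma\bar\beta\}$ is the light diagonal of $g^2$. In particular, $\sigma(g^1)$ and $\sigma(g^2)$ are nonzero. They have opposite signs if $\sigma(g')<0$, and the same sign if $\sigma(g')>0$.

Let $\Sigma$ be the surplus of $g'$ over $d$, and $\Sigma_i\ge0$ that of $g^i$ over $d^i$. Comparing (5.4) with the corresponding terms for $d$, we obtain

$$\Sigma\ge\Sigma_1+\Sigma_2+2\varepsilon. \tag{5.5}$$

Thus $\Sigma\ge2\varepsilon$. If $\sigma(g')<0$, then one $\sigma(g^i)$ is positive, and $\Sigma\ge4\varepsilon$. This finishes the case if $g=g'$.

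Suppose now that $g_{11}=g_{01}+g_{10}<g'_{11}$. Then $\sigma(g')>\sigma(g)=g_{00}\ge0$. So (C3) holds and (C4) is vacuous. It remains to prove $g_{11}\ge d_{11}-\varepsilon$. We distinguish two cases.

*Case 2.1. $\Sigma_1+\Sigma_2\ge4\varepsilon$.* By (3.10), $d_{11}\le d_{01}+d_{10}+\frac12$. By (5.5) and $\varepsilon\ge1/14$,

$$g_{11}\ge d_{01}+d_{10}+6\varepsilon\ge d_{11}-\tfrac12+6\varepsilon\ge d_{11}-\varepsilon.$$

*Case 2.2. $\Sigma_1+\Sigma_2<4\varepsilon$.* By (C3), the common sign of $\sigma(g^1)$ and $\sigma(g^2)$ is negative. By (C4), $g^1_{11}=g^2_{11}=\tau$. Put $y=d^1_{00}+d^2_{00}$. Then (5.4) and (5.2) give

$$g_{11}=g^1_{00}+g^2_{00}\ge y+2\varepsilon.$$

If $R=Q$, then $d_{11}\le y$ by (3.5), and we are done. If $R=P$, then (3.7) and (3.10) give

$$d_{11}\le\min\left\{\frac{3y}{2},\ \frac{1+y}{2}\right\}\le y+\frac14=y+3\varepsilon,$$

since a minimum is at most the average. Again $g_{11}\ge d_{11}-\varepsilon$.

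*Case 3. Operation* (O4). Consider a term $g^1_v+g^2_{v'}$ of (3.4) that is less than $\tau$. By (5.1), it is at least $d^1_v+d^2_{v'}$, unless $v$ or $v'$ is $11$, in which case it is at least $d^1_v+d^2_{v'}-\varepsilon$. This proves (C1), except when $g_{11}$ is strictly lowered, say to $h_{12}$.

In that event, observe that

$$\begin{aligned}2h_{12}&=(g^1_{01}+g^2_{10})+(g^1_{10}+g^2_{01})+\sigma(g^1)\\&=(g^1_{00}+g^2_{11})+(g^1_{11}+g^2_{00})-\sigma(g^2),\end{aligned}$$

and that $2h_{12}\ge g^1_{11}+(g^1_{00}+g^2_{11})$ by (4.1). The number $h_{12}$ is smaller than $\tau$ and than every sum in parentheses. Hence $\sigma(g^1)<0<\sigma(g^2)$ and $g^1_{11}<\tau$.

By (3.6), $\min\{d^1_{01},d^1_{10}\}\le d^1_{00}+\frac12$. Thus $d^1_{01}+d^1_{10}\le d^1_{00}+d^1_{11}+\frac12$. Applying (C4) to $g^1$ and (C3) to $g^2$, we obtain

$$\begin{aligned}h_{12}&\ge\tfrac12(d^1_{00}+d^1_{11}+d^2_{01}+d^2_{10})+3\varepsilon\\&\ge\tfrac12(d^1_{01}+d^2_{10})+\tfrac12(d^1_{10}+d^2_{01})-\tfrac14+3\varepsilon\ \ge\ d_{11}-\varepsilon.\end{aligned}$$

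This proves (C1).

Under the hypothesis of (C2), we have $g_{00}=g^1_{00}+g^2_{00}<\tau$. As $g_u\le g^1_u+g^2_{00}$, the table $g^1$ satisfies that hypothesis too. Hence $g_{00}\ge d^1_{00}+\varepsilon+d^2_{00}\ge d_{00}+\varepsilon$.

For (C3) and (C4), we claim that under either hypothesis there is an ordering $\{i,j\}=\{1,2\}$ such that

$$g_u=g^i_u+g^j_{00}<\tau\quad\text{for both }u\text{ on the light diagonal of }g. \tag{5.6}$$

If $\sigma(g)>0$, monotonicity gives $g_{01},g_{10}<g_{11}\le\tau$. If (5.6) failed, we would have, for some ordering,

$$g_{01}+g_{10}=(g^1_{00}+g^2_{00})+(g^i_{01}+g^j_{10})\ge g_{00}+g_{11},$$

a contradiction.

If $\sigma(g)<0$ and $g_{11}<\tau$, then $g_{00}=g^1_{00}+g^2_{00}$. The equality $g_{11}=g^i_{01}+g^j_{10}$ would give $g_{00}+g_{11}\ge g_{01}+g_{10}$. The equality $g_{11}=h_{ij}$ would give

$$\begin{aligned}2(g_{00}+g_{11})&=g_{00}+(g^i_{11}+g^j_{00})+(g^i_{00}+g^j_{01})+(g^i_{00}+g^j_{10})\\&\ge g_{00}+g_{11}+g_{01}+g_{10}.\end{aligned}$$

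Both contradict $\sigma(g)<0$. So $g_{11}=g^i_{11}+g^j_{00}$ for some ordering, and the claim holds.

Since $g_u\le g^i_u+g^j_{00}$ for every $u$, (5.6) shows that $g^i$ has the same light diagonal as $g$. It also shows that $g^j_{00}<\tau$, and that $g^i_{11}<\tau$ in the case of (C4). Finally, $g^j_{00}\ge d^j_{00}$ and $d_u\le d^i_u+d^j_{00}$. So the surplus of $g$ is at least that of $g^i$, which proves (C3) and (C4).

*Case 4. Operation* (O2). Put $g^2=(\min\{\omega,\tau\},\tau,\tau,\tau)$ and $d^2=(\min\{\omega,1\},1,1,1)$. Then $g$ and $d$ are given by (3.4), and $g_{11}$ is not lowered, as we saw in Lemma 4.1. The pair $g^2,d^2$ satisfies (5.1), and it satisfies (C3) and (C4) vacuously. When $g_{11}$ is not lowered, Case 3 uses no other comparison between $g^2$ and $d^2$, and does not use the admissibility of $d^2$. So its argument applies. □

**Lemma 5.2.** *Let $H$ be a piece containing a terminal, and let $r$ be compatible with $D(H)$. Then some table feasible for $H$ covers some table compatible with $r$.*

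**Proof.** We use induction on the decomposition. For a link, $(\tau,\tau,\tau,\tau)$ covers $(1,1,1,1)$.

Otherwise apply Lemma 3.3 to the input $D(H_1)$, and apply the induction hypothesis to $H_1$ and the resulting table $r'$. This replaces $D(H_1)$ by a table $d^1$ that is covered by a feasible table $g^1$, and the output stays compatible with $r$. For (O3) and (O4), keep $d^1$ and repeat the step for the second input.

The final output is admissible and compatible with $r$. By Lemma 3.4, it remains so after (3.10). Lemma 5.1 gives a feasible table covering it. □

**Proof of Theorem 1.1.** By Lemma 3.2, the table $r=(1,1,1,1)$ is compatible with $D(H^*)$. By Lemma 5.2, $H^*$ has a feasible table. The triple $(0,0,0)$ satisfies (4.2), so $H^*$ has a packing.

Contract the edges of value 1 introduced in Section 3. The two poles of $H^*$ become the terminal $s$, and every rooted set becomes a set containing a Steiner tree of $G$. Added edges of value 0 occur in no member of positive weight. Hence $x$ dominates a nonnegative combination of incidence vectors of Steiner trees, with total weight $\tau$. That is, $x/\tau\in\mathrm{DSTP}(G,S)$.

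As $\tau=11/12$ for $P$ and $\tau=13/14$ for $Q$, this proves (a) and (b). The remaining assertions follow from Theorem 2.5. □

## 6. Concluding remarks

We have shown that on series–parallel graphs the Steiner partition inequalities always give at least $11/12$ of the optimum, and the generalized ones at least $13/14$. Both guarantees are best possible.

Part (a) can be read as a packing theorem. Suppose that, in a series–parallel graph with edge capacities, every Steiner partition with $p$ classes is crossed by capacity at least $K(p-1)$. Then Steiner trees can be fractionally packed with total weight $11K/12$, and the factor $11/12$ cannot be increased.

Neither upper bound extends to planar graphs of treewidth three. To see this, we add three edges to a well-known small gap example for the bidirected relaxation (cf. [15]). Take the wheel with hub $h$ and rim $u_1,v_1,u_2,v_2,u_3,v_3$, and let $S=\{h,u_1,u_2,u_3\}$. Give the spokes $(h,u_i)$ value 0 and weight 2. Give the other nine edges value $1/2$ and weight 1.

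Orient these nine edges from $h$ to the $v_i$ and from the $v_i$ to the $u_j$. Every class of a Steiner partition that avoids $h$ is entered by value at least 1, so the point lies in $P$. The terminals induce a connected graph, so $P=Q$. The point has weight $9/2$, while every Steiner tree has weight at least 5. The gap is therefore at least $10/9>12/11$.

Finally, $Q$ is defined, as in [6], by partitions of the whole graph. Inequalities (1.2) of a subgraph can also be lifted to the missing edges. This may produce larger coefficients, as in (2.2). Our upper bound $14/13$ still holds when these lifted inequalities are added, but our lower bound does not apply. It would be interesting to determine the gap of that stronger relaxation.

## References

[1] J. Byrka, F. Grandoni, V. Traub, The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2, arXiv:2407.19905, 2024.

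[2] G. Călinescu, H. Karloff, Y. Rabani, An improved approximation algorithm for multiway cut, J. Comput. System Sci. 60 (2000) 564–574.

[3] K.K.H. Cheung, W.H. Cunningham, L. Tang, Optimal 3-terminal cuts and linear programming, Math. Programming 106 (2006) 1–23.

[4] S. Chopra, M.R. Rao, The Steiner tree problem I: formulations, compositions and extension of facets, Math. Programming 64 (1994) 209–229.

[5] S. Chopra, M.R. Rao, The Steiner tree problem II: properties and classes of facets, Math. Programming 64 (1994) 231–246.

[6] M. Didi Biha, H. Kerivin, A.R. Mahjoub, Steiner trees and polyhedra, Discrete Appl. Math. 112 (2001) 101–120.

[7] R.J. Duffin, Topology of series-parallel networks, J. Math. Anal. Appl. 10 (1965) 303–318.

[8] M.X. Goemans, Arborescence polytopes for series-parallel graphs, Discrete Appl. Math. 51 (1994) 277–289.

[9] M.X. Goemans, The Steiner tree polytope and related polyhedra, Math. Programming 63 (1994) 157–182.

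[10] M.X. Goemans, Worst-case comparison of valid inequalities for the TSP, Math. Programming 69 (1995) 335–349.

[11] M.X. Goemans, D.J. Bertsimas, Survivable networks, linear programming relaxations and the parsimonious property, Math. Programming 60 (1993) 145–166.

[12] D.R. Karger, P. Klein, C. Stein, M. Thorup, N.E. Young, Rounding algorithms for a geometric embedding of minimum multiway cut, Math. Oper. Res. 29 (2004) 436–461.

[13] P. Paschmanns, V. Traub, The bidirected cut relaxation for Steiner tree: better integrality gap bounds and the limits of moat growing, arXiv:2602.19879, 2026.

[14] A. Prodon, T.M. Liebling, H. Gröflin, Steiner's problem on two-trees, preprint, 1985.

[15] R. Vicari, Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation, arXiv:2002.07912, 2020.

[16] J.A. Wald, C.J. Colbourn, Steiner trees, partial 2-trees, and minimum IFI networks, Networks 13 (1983) 159–167.
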